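\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\va}{\mathbb{V}}

\title{A short derivation of the variance of the LQG cost function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bijl, van Wingerden, Sch\"on and Verhaegen found closed expressions for the variance of the exponentially weighted quadratic cost of a time-invariant linear system with Gaussian white noise and a Gaussian initial state. This paper gives a short, self-contained proof of these expressions. In coordinates where the state has independent increments, the variance is a single integral of the trace of a product of four matrices, and each expression follows from it by the product rule. The finite-time Lyapunov expression is proved under two of the four original eigenvalue conditions, with a misprint in its non-discounted version corrected. The infinite-time expression is proved for a negative exponent and stable discounted dynamics, and the finite-time matrix exponential expression for every system matrix and exponent.
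\end{abstract}

\section{Introduction}

The cost of a Linear-Quadratic-Gaussian (LQG) control loop is a random variable, and its variance indicates how much a single run can differ from the average. Bijl, van Wingerden, Sch\"on and Verhaegen~\cite{Bijl} calculated this variance for continuous time-invariant systems. Their main result (Theorem~4) expresses it over a finite time interval through solutions of Lyapunov equations. Their Theorems~5--7 cover the infinite-time cost, the non-discounted cost and an evaluation by one matrix exponential. The proofs expand the two-time covariance of the state and evaluate the resulting double, triple and quadruple integrals term by term, supported by twelve auxiliary theorems.

The cost variance has also been studied along other lines, going back at least to Sain~\cite{Sain}. In cost cumulant control (see~\cite{Liberty,Pham}) the cumulants are described by coupled matrix equations, and in~\cite{Vladimirov} their growth rates are found for stationary systems. Another standard method applies It\^o's formula and the It\^o isometry to the expected remaining cost. (See~\cite[Eq.~(7)]{Vu} for a recent version for Langevin dynamics.) A related orthogonal decomposition gives the discounted infinite-time variance in discrete time~\cite{Teng}. We are not aware of a second derivation of the finite-time expressions of~\cite{Bijl}.

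This paper gives such a derivation, based on removing the dynamics before any moment is calculated. The process $e^{-At}x(t)$ has independent increments, so the covariance between the present cost and all later costs can be evaluated at the present time. This leaves one integral in one variable, and the rest is the product rule. The expressions themselves are those of~\cite{Bijl}, as are the splitting $\Sigma_0=\Delta+X^V$ and the block matrix $C$ below. The tools are classical: the change of coordinates is variation of constants, related to Doob's transformation~\cite{Doob}, the Gaussian fourth moments go back to Isserlis~\cite{Isserlis}, and the use of block triangular exponentials to Van Loan~\cite{VanLoan}. Our contribution is the shorter argument, which assumes no result from these papers.

Section~\ref{s:problem} states the problem and Section~\ref{s:main} contains the proofs, with two short supporting facts proved in the appendices. Section~\ref{s:lqg} recalls how feedback loops are covered, Section~\ref{s:examples} evaluates two examples and Section~\ref{s:conclusions} concludes.

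\section{Problem formulation}\label{s:problem}

Let the state $x(t)\in\mathbb{R}^n$ satisfy
\begin{equation}\label{eq:system}
dx(t)=Ax(t)\,dt+dw(t),
\end{equation}
where $w$ is a Brownian motion with constant intensity $V\geq 0$. The initial state $x_0$ is Gaussian and independent of $w$, with mean $\mu_0$ and second moment $\Sigma_0\equiv\ex[x_0x_0^\top]$. Both $V$ and the covariance of $x_0$ may be singular. For a symmetric, possibly indefinite matrix $Q$ and a real exponent $\alpha$, the finite-time and infinite-time costs are
\begin{equation}
J_T\equiv\int_0^T e^{2\alpha t}x^\top(t)Qx(t)\,dt,\qquad
J\equiv\int_0^\infty e^{2\alpha t}x^\top(t)Qx(t)\,dt.
\end{equation}
These assumptions hold throughout. The task is to find the mean $\ex$ and the variance $\va$ of both costs.

\section{Mean and variance of the cost}\label{s:main}

Table~\ref{t:overview} lists the results and their counterparts in~\cite{Bijl}. The main result is Theorem~\ref{th:main}, which rests only on Theorems~\ref{th:single} and~\ref{th:gauss}.

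\begin{table}[ht]
\centering
\caption{Where each expression is proved, and what it requires.}\label{t:overview}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|l|}
\hline
 & Here & In~\cite{Bijl} & Requirements here\\
\hline
$\ex[J_T]$ & Th.~\ref{th:mean} & Th.~1, 3 & $A_\alpha$ Sylvester\\
$\ex[J]$ & Th.~\ref{th:mean} & Th.~2 & $\alpha<0$ and $A_\alpha$ stable\\
$\va[J_T]$ & Th.~\ref{th:main} & Th.~4, 6 & $A$ and $A_{2\alpha}$ Sylvester\\
$\va[J]$ & Th.~\ref{th:infinite} & Th.~5 & $\alpha<0$ and $A_\alpha$ stable\\
$\ex[J_T]$, $\va[J_T]$ by exponential & Th.~\ref{th:exp} & Th.~7 & None\\
\hline
\end{tabular}
\end{table}

\subsection{Notation and coordinates}

We adopt the notation of~\cite{Bijl}, with $A_{k\alpha}\equiv A+k\alpha I$ and $\Sigma(t)\equiv\ex[x(t)x^\top(t)]$. A matrix is \emph{stable} if its eigenvalues have negative real parts, and \emph{Sylvester} if they satisfy $\lambda_i+\lambda_j\neq0$ for all $i,j$. These sums are the eigenvalues of the associated Lyapunov operator. So for Sylvester $A_{k\alpha}$ and any $P$, the equations
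\begin{equation}
A_{k\alpha}X^P_{k\alpha}+X^P_{k\alpha}A_{k\alpha}^\top+P=0,\qquad
A_{k\alpha}^\top\bar X^P_{k\alpha}+\bar X^P_{k\alpha}A_{k\alpha}+P=0
\end{equation}
have unique solutions, which by uniqueness are symmetric when $P$ is. A zero subscript is omitted. We use these solutions only as antiderivatives:
\begin{equation}\label{eq:anti}
\frac{d}{dt}\Big(e^{A_{k\alpha}t}X^P_{k\alpha}e^{A_{k\alpha}^\top t}\Big)=-e^{A_{k\alpha}t}Pe^{A_{k\alpha}^\top t},
\end{equation}
and likewise for $\bar X^P_{k\alpha}$ with $A$ and $A^\top$ exchanged. Without any eigenvalue condition, we also define
\begin{equation}
\bar X^P_{k\alpha}(T)\equiv\int_0^Te^{A_{k\alpha}^\top t}Pe^{A_{k\alpha}t}\,dt,\qquad
\tilde X^P_{3\alpha,\alpha}(T)\equiv\int_0^Te^{A_{3\alpha}(T-t)}Pe^{A_\alpha t}\,dt.
\end{equation}

The proofs work with the transformed state, weight and noise intensity
\begin{equation}
z(t)\equiv e^{-At}x(t),\qquad q(t)\equiv e^{A_\alpha^\top t}Qe^{A_\alpha t},\qquad v(t)\equiv e^{-At}Ve^{-A^\top t}.
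\end{equation}
Then $J_T=\int_0^Tz^\top qz\,dt$. Solving~\eqref{eq:system} gives $z(t)=x_0+\int_0^te^{-As}dw(s)$, so $z$ is Gaussian with constant mean $\mu_0$, and its increments are independent of its past. Its second moment is
\begin{equation}\label{eq:S}
S(t)\equiv\ex[z(t)z^\top(t)]=\Sigma_0+\int_0^tv(s)\,ds=e^{-At}\Sigma(t)e^{-A^\top t}.
\end{equation}
Finally, the accumulated and the remaining weight are
\begin{equation}\label{eq:H}
G(t)\equiv\int_0^tq(s)\,ds=\bar X^Q_\alpha(t),\qquad
H(t)\equiv\int_t^Tq(s)\,ds=e^{A_{2\alpha}^\top t}G(T-t)e^{At}.
\end{equation}
The matrices $q$, $v$, $S$, $G$ and $H$ are symmetric, with $\dot S=v$, $\dot H=-q$, $H(0)=G(T)$ and $H(T)=0$. An omitted time argument of these functions is always $t$.

\subsection{The mean}

The mean is well known and is not needed for the variance. It is included for completeness.

\begin{thm}\label{th:mean}
If $A_\alpha$ is Sylvester, then
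\begin{equation}\label{eq:mean}
\ex[J_T]=\tr\Big(\Big(\Sigma_0-e^{2\alpha T}\Sigma(T)+V\int_0^Te^{2\alpha t}\,dt\Big)\bar X^Q_\alpha\Big).
\end{equation}
If $\alpha<0$ and $A_\alpha$ is stable, then $\ex[J]=\tr\big((\Sigma_0-\frac{V}{2\alpha})\bar X^Q_\alpha\big)$.
\end{thm}
\begin{proof}
Integrate $\ex[J_T]=\int_0^T\tr(Sq)\,dt$ by parts, using the antiderivative $-e^{A_\alpha^\top t}\bar X^Q_\alpha e^{A_\alpha t}$ of $q$. This gives~\eqref{eq:mean}. In the second case, Theorem~\ref{th:limit} shows that $\ex[J_T]\to\ex[J]$ and that $e^{2\alpha T}\Sigma(T)$ is integrable. The latter therefore tends to zero along some sequence $T\to\infty$, along which we take the limit.
\end{proof}

\subsection{The variance}

For any symmetric, continuously differentiable $K(t)$, the product rule gives $\frac{d}{dt}\tr((KH)^2)=2\tr(\dot KHKH)-2\tr(KqKH)$. Hence
\begin{equation}\label{eq:parts}
4\int_0^T\tr(KqKH)\,dt=2\tr\big((K(0)G(T))^2\big)+4\int_0^T\tr(\dot KHKH)\,dt.
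\end{equation}
The next three theorems use this with $K=\mu_0\mu_0^\top$, $K=\Sigma_0-X^V$ and $K=S$, respectively.

\begin{thm}\label{th:single}
For every $A$ and $\alpha$,
\begin{equation}\label{eq:single}
\va[J_T]=4\int_0^T\tr(SqSH)\,dt-2\big(\mu_0^\top G(T)\mu_0\big)^2.
\end{equation}
\end{thm}
\begin{proof}
For $s\geq t$, the increment $z(s)-z(t)$ has mean zero and is independent of $z(t)$. The conditional mean of $z^\top(s)q(s)z(s)$ given $z(t)$ is therefore $z^\top(t)q(s)z(t)$ plus a constant. This lets us replace $z(s)$ by $z(t)$ in
\[
\va[J_T]=2\int_0^T\!\!\int_t^T\cov\big(z^\top(t)q(t)z(t),\,z^\top(s)q(s)z(s)\big)\,ds\,dt
=2\int_0^T\cov\big(z^\top qz,\,z^\top Hz\big)\,dt.
\]
(Fubini's theorem applies, as $z$ has bounded fourth moments on $[0,T]$.) By the Gaussian formula of Theorem~\ref{th:gauss}, the last covariance is $2\tr(SqSH)-2\tr(KqKH)$ with the constant matrix $K=\mu_0\mu_0^\top$. Now apply~\eqref{eq:parts} to the second term.
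\end{proof}

\begin{thm}\label{th:main}
Let $A$ and $A_{2\alpha}$ be Sylvester, and put $\Delta\equiv\Sigma_0-X^V$. Then
\begin{align}
\va[J_T]&=2\tr\big((\Delta\bar X^Q_\alpha(T))^2\big)-2\big(\mu_0^\top\bar X^Q_\alpha(T)\mu_0\big)^2\nonumber\\
&\quad+4\tr\Big(X^VQ\Big(X^V\Gamma+2X^\Delta_{2\alpha}\bar X^Q_\alpha(T)-2\tilde X_{3\alpha,\alpha}^{X^\Delta_{2\alpha}e^{A_\alpha^\top T}Q}(T)\Big)\Big),\label{eq:main}
\end{align}
where
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{e^{4\alpha T}\bar X^Q_{-\alpha}(T)-\bar X^Q_\alpha(T)}{4\alpha}\quad\text{if }\alpha\neq0,\qquad
\Gamma=T\bar X^Q-\bar X^{\bar X^Q}(T)\quad\text{if }\alpha=0.
\end{equation}
\end{thm}
\begin{proof}
Write $X=X^V$, $Y=X^\Delta_{2\alpha}$ and $W(t)=e^{-At}Xe^{-A^\top t}$. By~\eqref{eq:anti} we have $\dot W=v$, so $S=\Delta+W$. Since transposition gives $\tr(\Delta qWH)=\tr(Wq\Delta H)$,
\[
\tr(SqSH)=\tr(\Delta q\Delta H)+\tr\big(Wq(W+2\Delta)H\big).
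\]
Insert this into~\eqref{eq:single}. By~\eqref{eq:parts} with $K=\Delta$, the first term and the $\mu_0$ term form the first line of~\eqref{eq:main}.

For the second term, let $\varphi(t)=\int_0^te^{4\alpha s}\,ds$ and
\[
F(t)=\varphi(t)X+2Y-2e^{A_{2\alpha}t}Ye^{A_{2\alpha}^\top t}.
\]
By~\eqref{eq:anti}, $\dot F=e^{A_{2\alpha}t}(W+2\Delta)e^{A_{2\alpha}^\top t}$. Together with $Wq=e^{-At}XQe^{A_{2\alpha}t}$ and~\eqref{eq:H}, this shows that the second term equals $\tr(XQ\dot F(t)G(T-t))$. As $F(0)=G(0)=0$, integration by parts yields
\[
\int_0^T\dot F(t)G(T-t)\,dt=\int_0^TF(T-t)q(t)\,dt=X\Gamma+2YG(T)-2\tilde X_{3\alpha,\alpha}^{Ye^{A_\alpha^\top T}Q}(T),
\]
with $\Gamma=\int_0^T\varphi(T-t)q(t)\,dt$. The three terms on the right come from the three terms of $F$, the last one through $e^{A_{2\alpha}^\top(T-t)}e^{A_\alpha^\top t}=e^{\alpha(T-t)}e^{A_\alpha^\top T}$. This gives the second line of~\eqref{eq:main}.

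It remains to read off~\eqref{eq:Gamma}. For $\alpha\neq0$, use $\varphi(T-t)=(e^{4\alpha T}e^{-4\alpha t}-1)/(4\alpha)$ and $e^{-4\alpha t}q=e^{A_{-\alpha}^\top t}Qe^{A_{-\alpha}t}$. For $\alpha=0$ we have $\Gamma=\int_0^T(T-t)q\,dt=\int_0^TG\,dt$, where $G=\bar X^Q-e^{A^\top t}\bar X^Qe^{At}$ by~\eqref{eq:anti}.
\end{proof}

For $\alpha\neq0$ this is Theorem~4 of~\cite{Bijl}, where $A_{-\alpha}$ and $A_\alpha$ are also assumed to be Sylvester. Those two conditions matter only if $\bar X^Q_{\pm\alpha}(T)$ is to be computed from Lyapunov equations. For $\alpha=0$ it is Theorem~6 of~\cite{Bijl}, except that the arXiv version prints $X^{X^Q}(T)$ in place of $\bar X^{\bar X^Q}(T)$. Section~\ref{s:examples} shows that this is a misprint.

\begin{thm}\label{th:infinite}
Let $\alpha<0$ and let $A_\alpha$ be stable. Then
\begin{equation}\label{eq:infinite}
\va[J]=2\tr\big((\Sigma_0\bar X^Q_\alpha)^2\big)-2\big(\mu_0^\top\bar X^Q_\alpha\mu_0\big)^2
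+4\tr\Big(\Big(X^{\Sigma_0}_{2\alpha}-\frac{X^V_{2\alpha}}{4\alpha}\Big)\bar X^Q_\alpha V\bar X^Q_\alpha\Big).
\end{equation}
\end{thm}
\begin{proof}
Apply~\eqref{eq:parts} with $K=S$ to~\eqref{eq:single}. In view of~\eqref{eq:S} and~\eqref{eq:H}, the result is
\begin{align}
\va[J_T]&=2\tr\big((\Sigma_0G(T))^2\big)-2\big(\mu_0^\top G(T)\mu_0\big)^2\nonumber\\
&\quad+4\int_0^T\tr\big(e^{4\alpha t}\Sigma(t)\,G(T-t)VG(T-t)\big)\,dt.\label{eq:noise}
\end{align}
By~\eqref{eq:anti} and stability, $G$ is bounded and tends to $\bar X^Q_\alpha$. Let $T\to\infty$, using dominated convergence and Theorem~\ref{th:limit} with $k=2$.
\end{proof}

\subsection{Mean and variance from a matrix exponential}

The last expression needs no Lyapunov equations. It follows from an explicit antiderivative of the integrand in~\eqref{eq:single}.

\begin{thm}\label{th:exp}
For arbitrary $A$ and $\alpha$, let $C^e_{ij}$ be the $n\times n$ blocks of $e^{CT}$, where
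\begin{equation}
C=\begin{bmatrix}
-A_{2\alpha}^\top&Q&0&0&0\\
0&A&V&0&0\\
0&0&-A^\top&Q&0\\
0&0&0&A_{2\alpha}&V\\
0&0&0&0&-A_{-2\alpha}^\top
\end{bmatrix},
\end{equation}
and abbreviate $U_j\equiv(C^e_{44})^\top C^e_{1j}$. Then $\ex[J_T]=\tr(U_2\Sigma_0+U_3)$ and
\begin{equation}\label{eq:exp}
\va[J_T]=2\tr\big((U_2\Sigma_0+U_3)^2-2(U_4\Sigma_0+U_5)\big)-2\big(\mu_0^\top U_2\mu_0\big)^2.
\end{equation}
\end{thm}
\begin{proof}
Define $N$, $L$ and $R$ by $\dot N=qS$, $\dot L=vN$ and $\dot R=qL$, all starting from zero. By the product rule,
\[
\frac{d}{dt}\tr\big(HSN+\tfrac12N^2-HL-R\big)=\tr(HSqS),
\]
because $\tr(qSN)$, $\tr(HvN)$ and $\tr(qL)$ each occur once with either sign. So~\eqref{eq:single} becomes
\begin{equation}\label{eq:NR}
\va[J_T]=2\tr\big(N(T)^2-2R(T)\big)-2\big(\mu_0^\top G(T)\mu_0\big)^2,
\end{equation}
while $\ex[J_T]=\int_0^T\tr(qS)\,dt=\tr N(T)$.

Let $D$ be the block diagonal part of $C$. Then $U(t)=e^{-Dt}e^{Ct}$ is the transition matrix of
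\[
\dot u=e^{-Dt}(C-D)e^{Dt}\,u.
\]
The coefficient matrix here has the blocks $q,v,q,v$ on its superdiagonal and zeros elsewhere. The block columns $(G,I,0,0,0)$, $(N,S,I,0,0)$ and $(R,L,N,S,I)$ are therefore solutions. Since $C^e_{44}=e^{A_{2\alpha}T}$, the first block row of $U(T)$ is $(U_1,\dots,U_5)$. For these three solutions, the first block of $u(T)=U(T)u(0)$ reads
\[
G(T)=U_2,\qquad N(T)=U_2\Sigma_0+U_3,\qquad R(T)=U_4\Sigma_0+U_5.
\]
Substituting these gives both claims.
\end{proof}

Where does the saving come from? Compared with~\cite{Bijl}, the two-time covariance is never calculated, and the theory of Lyapunov solutions is reduced to their existence and~\eqref{eq:anti}. The main theorem needs no rearrangement of integration regions and no separate limit for $\alpha=0$. Expression~\eqref{eq:infinite} appears directly in its final form, whereas~\cite{Bijl} reaches it through lengthy algebra that is not displayed. The triple and quadruple integrals behind~\eqref{eq:exp} are replaced by one derivative.

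The martingale method mentioned in the introduction leads to~\eqref{eq:noise}, so we claim no novelty for that identity. For Theorem~\ref{th:infinite} alone, that method is about as short as ours. However, it needs It\^o's formula and the isometry for random integrands, in addition to the same Gaussian formula for $x_0$. Its integrand is also quadratic in $H$. The integrand of~\eqref{eq:single} is obtained without these tools and is linear in $H$, which is why one integration by parts gives the second line of~\eqref{eq:main}.

\section{Application to feedback loops}\label{s:lqg}

As in~\cite{Bijl}, controlled systems are covered by closing the loop. Take the plant $dx=(Ax+Bu)\,dt+dw$ with running cost $x^\top Qx+u^\top Q_uu$, where $Q_u$ is symmetric. Under state feedback $u=-K_cx$, the theorems apply with $A-BK_c$ in place of $A$ and $Q+K_c^\top Q_uK_c$ in place of $Q$.

Suppose instead that $u=-K_c\hat x$, where $\hat x$ comes from an observer with gain $K_o$ and a deterministic initial value. If the observer measures $C_yx$ in independent Gaussian white noise of intensity $V_y$, then the pair $(x,\hat x)$ satisfies~\eqref{eq:system}, with $A$, $V$ and $Q$ replaced by
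\[
\begin{bmatrix}A&-BK_c\\K_oC_y&A-BK_c-K_oC_y\end{bmatrix},\qquad
\begin{bmatrix}V&0\\0&K_oV_yK_o^\top\end{bmatrix},\qquad
\begin{bmatrix}Q&0\\0&K_c^\top Q_uK_c\end{bmatrix}.
\]
In both cases the requirements of Table~\ref{t:overview} refer to the closed-loop matrix.

\section{Evaluation of two examples}\label{s:examples}

First take the scalar system with $A=-1$, $V=2$, $Q=1$, $\alpha=1$ and $x_0=0$. Here $A_\alpha=0$ is not Sylvester, but Theorem~\ref{th:main} applies. With $X^V=1$, $\Delta=-1$ and $X^\Delta_{2\alpha}=\frac12$ it gives
\[
\va[J_T]=2T^2+3T+\tfrac14(e^{4T}-1)-2(e^{2T}-1).
\]
This agrees with~\eqref{eq:single}, which here reads $4\int_0^T(e^{2t}-1)^2(T-t)\,dt$.

The second example concerns the bars in~\eqref{eq:Gamma}. Take $\alpha=0$, $Q=V=I$ and
\[
A=\begin{bmatrix}-1&2\\0&-1\end{bmatrix},\qquad\text{so that}\qquad
X^V=X^Q=\frac12\begin{bmatrix}3&1\\1&1\end{bmatrix},\qquad
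\bar X^Q=\frac12\begin{bmatrix}1&1\\1&3\end{bmatrix}.
\]
For $\mu_0=0$ and $\Sigma_0=X^V$, the variance is $4\tr((X^V)^2\Gamma)$. If $\Gamma$ contained $X^{X^Q}(T)=\int_0^Te^{At}X^Qe^{A^\top t}\,dt$ in place of $\bar X^{\bar X^Q}(T)$, this would equal
\[
4T\tr\big((X^V)^2(\bar X^Q-X^Q)\big)+O(T^2)=-8T+O(T^2),
\]
which is negative for small $T>0$. The version without bars therefore cannot hold in general.

\section{Conclusions}\label{s:conclusions}

All variance expressions of~\cite{Bijl}, with one misprint corrected, follow from the single integral~\eqref{eq:single} by the product rule. The finite-time Lyapunov expression holds when $A$ and $A_{2\alpha}$ are Sylvester, the infinite-time expression when $\alpha<0$ and $A_\alpha$ is stable, and the matrix exponential expression for all $A$ and $\alpha$. The probabilistic input consists of independent increments and the fourth moment of a scalar Gaussian variable.

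\appendix

\section{The state over an infinite time interval}

This appendix is needed only for the infinite-time cost.

\begin{thm}\label{th:limit}
Let $\alpha<0$ and let $A_\alpha$ be stable. For $k=1,2$ we have the absolutely convergent integral
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{2k\alpha t}\Sigma(t)\,dt=X^{\Sigma_0}_{k\alpha}-\frac{X^V_{k\alpha}}{2k\alpha}.
\end{equation}
Moreover $J_T\to J$ in mean square, so that $\ex[J_T]\to\ex[J]$ and $\va[J_T]\to\va[J]$.
\end{thm}
\begin{proof}
The matrix $A_{k\alpha}$ is stable, so~\eqref{eq:anti} gives $X^P_{k\alpha}=\int_0^\infty e^{A_{k\alpha}t}Pe^{A_{k\alpha}^\top t}\,dt$. By~\eqref{eq:S},
\[
e^{2k\alpha t}\Sigma(t)=e^{A_{k\alpha}t}\Sigma_0e^{A_{k\alpha}^\top t}+\int_0^te^{2k\alpha s}\,e^{A_{k\alpha}(t-s)}Ve^{A_{k\alpha}^\top(t-s)}\,ds.
\]
The last term is a convolution of two integrable functions, with integrals $-1/(2k\alpha)$ and $X^V_{k\alpha}$. This proves~\eqref{eq:laplace}.

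Each component of $x$ satisfies $\ex[x_i^4]\leq3\ex[x_i^2]^2$ by~\eqref{eq:scalar}, so $\|x^\top Qx\|_{L^2}\leq\sqrt3\,\|Q\|\tr\Sigma(t)$. By~\eqref{eq:laplace} with $k=1$, the integral defining $J$ converges absolutely almost surely, and Minkowski's inequality gives $\|J-J_T\|_{L^2}\leq\sqrt3\,\|Q\|\int_T^\infty e^{2\alpha t}\tr\Sigma(t)\,dt\to0$.
\end{proof}

\section{Quadratic forms of a Gaussian vector}

The following formula is classical (see~\cite{Isserlis} for the zero-mean case) and is also used in~\cite{Bijl}.

\begin{thm}\label{th:gauss}
Let $z$ be Gaussian with mean $\mu$ and $S=\ex[zz^\top]$, and put $K=\mu\mu^\top$. For symmetric $q$ and $H$,
\begin{equation}
\cov(z^\top qz,\,z^\top Hz)=2\tr(SqSH)-2\tr(KqKH).
\end{equation}
\end{thm}
\begin{proof}
A scalar Gaussian $\xi$ with mean $m$ and variance $\sigma^2$ satisfies
\begin{equation}\label{eq:scalar}
\ex[\xi^4]=m^4+6m^2\sigma^2+3\sigma^4=3\ex[\xi^2]^2-2m^4.
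\end{equation}
A symmetric four-linear form is determined by its values on the diagonal. Applying~\eqref{eq:scalar} to every $\xi=a^\top z$ therefore gives
\[
\ex[z_iz_jz_kz_l]=S_{ij}S_{kl}+S_{ik}S_{jl}+S_{il}S_{jk}-2\mu_i\mu_j\mu_k\mu_l.
\]
Subtract $S_{ij}S_{kl}$, multiply by $q_{ij}H_{kl}$ and sum over all indices.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Bijl}
H.~Bijl, J.-W.~van Wingerden, T.~B.~Sch\"on and M.~Verhaegen.
Mean and variance of the LQG cost function.
\emph{Automatica}, 67:216--223, 2016. arXiv:1602.02524.

\bibitem{Doob}
J.~L.~Doob.
The Brownian movement and stochastic equations.
\emph{Annals of Mathematics}, 43:351--369, 1942.

\bibitem{Isserlis}
L.~Isserlis.
On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables.
\emph{Biometrika}, 12:134--139, 1918.

\bibitem{Liberty}
S.~R.~Liberty and R.~C.~Hartwig.
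On the essential quadratic nature of LQG control-performance measure cumulants.
\emph{Information and Control}, 32:276--305, 1976.

\bibitem{Pham}
K.~D.~Pham.
\emph{Statistical Control Paradigms for Structural Vibration Suppression}.
PhD thesis, University of Notre Dame, 2004.

\bibitem{Sain}
M.~K.~Sain.
\emph{On Minimal-Variance Control of Linear Systems with Quadratic Loss}.
Report R-240, Coordinated Science Laboratory, University of Illinois, 1965.

\bibitem{Teng}
R.~Teng, Z.~Wang and Y.~Gao.
Exact variance of random return in distributional LQR and its application to mean-variance optimal control.
arXiv:2609.39981, 2026.

\bibitem{VanLoan}
C.~F.~Van Loan.
Computing integrals involving the matrix exponential.
\emph{IEEE Transactions on Automatic Control}, 23:395--404, 1978.

\bibitem{Vladimirov}
I.~G.~Vladimirov and I.~R.~Petersen.
Hardy-Schatten norms of systems, output energy cumulants and linear quadro-quartic Gaussian control.
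arXiv:1208.3815, 2012.

\bibitem{Vu}
T.~V.~Vu, V.~T.~Vo, R.~Bao and K.~Saito.
Exact fluctuation-response relations for underdamped Langevin dynamics.
arXiv:2608.20013, 2026.

\end{thebibliography}

\end{document}
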